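\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\bS}{\mathbf S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title{Bounding extreme events in the Navier--Stokes equations\\ using polynomials of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

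\begin{document}
\maketitle

\begin{small}
\noindent\textbf{Abstract.~}Upper bounds on extreme events in a dynamical system can be optimized over polynomial auxiliary functions. For partial differential equations this is usually done on Galerkin truncations. We determine what such bounds achieve at each fixed degree for the periodic three-dimensional Navier--Stokes equations with dissipation $(-\Delta)^\alpha$. If the equations are truncated at wavenumber $N$, the best bound on the squared $H^s$ norm that a time-independent global auxiliary function of even degree $d$ can prove is $N^{\theta+o(1)}$, where
\[
\theta=\big[\,2s-(d-2)(2\alpha-\tfrac52)_+\big]_+ .
\]
The polynomials are arbitrary, with no assumption of locality or symmetry. With ordinary viscosity, therefore, no fixed degree improves on the energy inequality by any power of $N$. This remains true for small initial data and for constraints imposed only on an energy ball. For the untruncated equations, a global polynomial auxiliary function exists if and only if $\alpha$ exceeds the Lions exponent $5/4$ and $d\ge2+4s/(4\alpha-5)$. The upper bounds come from explicit auxiliary functions. The lower bounds come from showing that any better auxiliary function would concentrate, at some small scale, to a conserved quantity of the Euler equations that cannot exist.
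\end{small}

\section{Introduction}

How large the gradients of a viscous flow can become is a basic question in fluid mechanics. Lower bounds come from particular flows, which can be sought by adjoint optimization \cite{LD,KYP,Protas}. Upper bounds must hold for all flows at once, and the usual way to prove them is to find a quantity that does not increase in time and dominates the observable of interest. Fantuzzi and Goluskin \cite{FG} formulated the search for such \emph{auxiliary functions} as a convex optimization problem. For polynomial ordinary differential equations, the search over polynomials of a given degree can be carried out by sum-of-squares (SOS) programming. They obtained nearly sharp bounds in this way for a 16-mode truncation of the Burgers equation, using degree six.

Two questions left open in \cite{FG} are whether auxiliary functions exist for partial differential equations (PDEs), where they could preclude singularities, and whether they can be constructed computationally. There is reason for optimism. Going beyond quadratic functions has improved on the energy method for the stability of shear flows \cite{GC,FGC} and for time averages in the Kuramoto--Sivashinsky equation \cite{GF}. One might hope that, for the Navier--Stokes equations, optimizing over all polynomials of some high degree would uncover a monotone quantity that analysts have missed.

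The standard reason for pessimism is that the energy, the only known coercive monotone quantity, is supercritical \cite{TaoBlog}. It becomes critical only when the Laplacian is raised to the power $5/4$, from which point global regularity is classical \cite{Lions}. Tao's averaged equation \cite{Tao} shows that the energy identity and standard estimates cannot suffice by themselves. It does not rule out cancellations specific to the true nonlinearity, which an optimizer would exploit. Nor is it enough to know that the leading term of a global polynomial auxiliary function is conserved by the nonlinearity, as noted in \cite{FG}. The useful information lies in the terms of lower degree, and these are constrained only by an inequality.

In this paper we find the growth exponent, with respect to the resolution, of the optimal bound at every degree, for every Sobolev norm and every order of dissipation. As a consequence we characterize exactly when polynomial auxiliary functions exist for the PDE. We know of no earlier result of either kind for the Navier--Stokes equations. Finite-time blowup with smooth forcing was established recently, and blowup without forcing has been announced; see \cite{LR} and references therein. Our results neither use nor imply blowup. They apply to supercritical norms, and they show that the bounds can diverge with the resolution even when all trajectories of interest are known to stay bounded.

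The main step is a bound on how fast a nonnegative monotone polynomial can grow on fields that concentrate at a small scale. We select a scale at which the growth is fastest, in the manner of P\'olya peaks \cite{Edrei}, and pass to a limit consisting of several separated profiles, as in \cite{Gerard}. The limit is conserved by the Euler equations on $\R^3$, and we show that it is a polynomial in the energies, helicities and angular momenta of the profiles. Helicity scales in a way that would allow growth, but it is eliminated by testing the viscous term on the compactly supported steady flows of Gavrilov \cite{Gav}. What remains cannot grow.

This argument needs a classification of polynomial conserved quantities as a tool. The quadratic invariants are familiar from \cite{Kraichnan}. Serre \cite{Serre} classified conserved integrals of first-order densities, local conservation laws are studied further in \cite{Shev}, and Enciso, Peralta-Salas and Torres de Lizaur \cite{EPT} showed that regular invariants of all volume-preserving maps are functions of helicity. Our limits have arbitrary distributional kernels, so we prove the version that we need. Treating conservation as a functional equation for Fourier kernels goes back at least to \cite{ZS}, and our use of low-frequency limits is borrowed from scattering theory \cite{Weinberg}.

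Section \ref{s:bounds} states the results and constructs auxiliary functions that attain the optimal exponent. Section \ref{s:growth} proves the matching lower bounds. Section \ref{s:ext} treats other observables, and section \ref{s:concl} lists open questions. The appendices contain the facts about the Euler equations that are used in section \ref{s:growth}.

\section{Bounds using polynomial auxiliary functions}\label{s:bounds}

\subsection{Bounding framework}

Let $\cH_\infty$ be the space of smooth, mean-zero, divergence-free vector fields on $\mathbb T^3=(\R/2\pi\mathbb Z)^3$. For $N\ge1$, let $\cH_N$ be the subspace with wavenumbers $|k|\le N$. Write $P_N$ for the orthogonal projection onto $\cH_N$ and $P=P_\infty$ for the Leray projection. With $A=-\Delta$ and $\alpha>0$, we consider
\begin{equation}\label{e:ns}
\dot u=P_NB(u)-A^\alpha u,\qquad B(u)=-P\dv(u\otimes u),\qquad u\in\cH_N .
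\end{equation}
This is the Navier--Stokes system when $\alpha=1$ and $N=\infty$, and a Galerkin truncation when $N$ is finite. The viscosity has been scaled to one. Let $\|u\|_s=\|A^{s/2}u\|_{L^2}$. For fixed $s,r>0$, the observable and the set of initial conditions are
\[
\Phi(u)=\|u\|_s^2,\qquad X_0=\{u\in\cH_N:\ \|u\|_s\le r\}.
\]
The case $s=1$ is enstrophy.

A \emph{polynomial} of degree at most $d$ is a function $V(u)=\sum_{j=0}^dV_j(u,\dots,u)$, where $V_j$ is a symmetric $j$-linear form on $\cH_N$. When $N=\infty$ we require continuity in the $C^\infty$ topology, meaning that $|V_j(u_1,\dots,u_j)|\le C\prod_p\|u_p\|_M$ for some $C$ and $M$. Nothing else is assumed about the forms. The derivative of $V$ along \eqref{e:ns} is $\cL V(u)=DV(u)[P_NB(u)-A^\alpha u]$. Following \cite{FG}, we call $V$ an \emph{auxiliary function} on a forward-invariant set $\Omega\supset X_0$ if
\begin{equation}\label{e:aux}
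\cL V\le0\quad\text{and}\quad V\ge\Phi\qquad\text{on }\Omega .
\end{equation}
It is \emph{global} if $\Omega=\cH_N$. It is \emph{local} if $\Omega$ is an energy ball $\{\|u\|_0\le\rho\}$ with $\rho\ge r$. These are the two kinds of domain used for the Burgers equation in \cite{FG}, and as in that example $V$ does not depend on time.

Conditions \eqref{e:aux} imply that $\Phi\le\sup_{X_0}V$ for all time on trajectories starting in $X_0$. The best bound available at degree $d$ is therefore
\[
\lambda^*_{d,N}=\inf\Big\{\sup_{X_0}V:\ V\text{ is a polynomial of degree at most $d$ satisfying \eqref{e:aux}}\Big\}.
\]
Replacing the inequalities by SOS constraints can only increase this number.

\subsection{Optimal bounds at fixed degree}

A field of amplitude $\|u\|_0=a$ concentrated at length $1/\Lambda$ evolves at the nonlinear rate $a\Lambda^{5/2}$ and at the viscous rate $\Lambda^{2\alpha}$. The two balance when $a=\Lambda^\sigma$. With $x_+=\max\{x,0\}$, define
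\begin{equation}
\sigma=2\alpha-\tfrac52,\qquad \theta=\big[2s-(d-2)\sigma_+\big]_+ .
\end{equation}

\begin{theorem}\label{t:galerkin}
Fix $\alpha,s,r>0$ and an even degree $d\ge2$, and use global auxiliary functions. For every $\eps>0$ there are constants $c,C>0$ such that
\[
cN^{\theta-\eps}\le\lambda^*_{d,N}\le CN^\theta\qquad\text{for all finite }N\ge1 .
\]
If $\alpha<5/4$, the same is true with local auxiliary functions on any energy ball.
\end{theorem}

\begin{theorem}\label{t:pde}
Let $N=\infty$ and $s>0$, and let $d\ge2$ be even.
\begin{enumerate}
\item[(i)] A global polynomial auxiliary function of degree at most $d$ exists if and only if
\[
\alpha>\frac54\qquad\text{and}\qquad d\ge2+\frac{4s}{4\alpha-5}.
\]
\item[(ii)] A local polynomial auxiliary function of some degree exists on a given energy ball if and only if $\alpha\ge5/4$.
\end{enumerate}
\end{theorem}

\begin{example}
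Take ordinary viscosity and enstrophy, so that $\alpha=s=1$. The energy inequality and the estimate $\Phi\le N^2\|u\|_0^2$ give the trivial bound $N^2r^2$. By Theorem \ref{t:galerkin}, the optimal bound at every degree is $N^{2-o(1)}$. When $r$ is small, however, enstrophy decays on every trajectory from $X_0$, so its true maximum is $r^2$ for all $N$.\hfill$\triangleleft$
\end{example}

\begin{example}
For $\alpha=3/2$ the equations are globally regular. The optimal global bounds on enstrophy at degrees $2$, $4$ and $6$ are $N^{2+o(1)}$, $N^{1+o(1)}$ and $O(1)$. For $\alpha=4/3$, the first degree that gives a bound independent of $N$ is $14$.\hfill$\triangleleft$
\end{example}

\subsection{Construction of auxiliary functions}\label{s:upper}

The upper bounds and existence statements follow from standard estimates. In Fourier variables, $\langle A^su,B(u)\rangle$ is a sum over triads $k+l+m=0$. Symmetrizing in $k$ and $l$ produces the factor $(|k|^{2s}-|l|^{2s})(\hat u_m\cdot l)$. Since $\hat u_m\cdot l=-\hat u_m\cdot k$, this is at most $C|\hat u_m|$ times the smallest of the three wavenumbers times the largest to the power $2s$. The two largest wavenumbers are comparable, and $\sum_{|m|\le\Lambda}|m||\hat u_m|\le C\Lambda^{5/2-\beta}\|u\|_\beta$ for $0\le\beta<5/2$. Summing over dyadic shells with $\beta=0$ or $\beta=5/4$ gives
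\begin{equation}\label{e:tri}
2|\langle A^su,B(u)\rangle|\le C_0\min\big\{\|u\|_0\|u\|_{s+5/4}^2,\ \|u\|_{5/4}\|u\|_s\|u\|_{s+5/4}\big\}.
\end{equation}

If $\alpha\le5/4$ or $d=2$, then $\theta=2s$, and $V=N^{2s}\|u\|_0^2$ proves the upper bound in Theorem \ref{t:galerkin}. Otherwise $\sigma>0$ and $d\ge4$. Put $y_k=C_0\|u\|_0|k|^{-\sigma}$ and note that $y_k-1\le y_k^{d-2}$. The first estimate in \eqref{e:tri} gives
\[
\cL\Phi+\|u\|_{s+\alpha}^2\le\sum_k(y_k-1)|k|^{2s+2\alpha}|\hat u_k|^2\le(C_0\|u\|_0)^{d-2}N^\theta\|u\|_\alpha^2 .
\]
Because $\cL\|u\|_0^d=-d\|u\|_0^{d-2}\|u\|_\alpha^2$, the polynomial
\begin{equation}\label{e:V}
V=\|u\|_s^2+d^{-1}C_0^{d-2}N^\theta\|u\|_0^d
\end{equation}
is a global auxiliary function, and it proves the upper bound. When $\theta=0$ it also works for $N=\infty$, which is the existence statement in Theorem \ref{t:pde}(i).

If $\alpha\ge5/4$, the second estimate in \eqref{e:tri} and Young's inequality give $\cL\Phi\le C_1\|u\|_\alpha^2\Phi$. Then $V=\Phi\,(1+\|u\|_0^2/\rho^2)^n$ is a local auxiliary function for every integer $n\ge C_1\rho^2$. This is the existence statement in Theorem \ref{t:pde}(ii).

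\section{Growth of auxiliary functions at small scales}\label{s:growth}

We measure a polynomial on fields that are divergences of stresses. This class is natural because it contains the nonlinear term. For dyadic $\Lambda\ge1$, let
\begin{equation}
\cN_j(\Lambda)=\sup\big|V_j(P_N\dv S_1,\dots,P_N\dv S_j)\big|,
\end{equation}
where the supremum is over matrix fields $S_p$ on $\mathbb T^3$ with wavenumbers at most $\Lambda$ and with $\Lambda^{5/2}\|S_p\|_{L^1}\le1$. The normalization is such that a field concentrated at length $1/\Lambda$ has energy of order one.

\begin{theorem}\label{t:growth}
Fix $\alpha,\eps>0$ and $d,M\ge1$. Let $\Omega=\cH_N$, or let $\alpha<5/4$ and $\Omega$ be an energy ball of fixed radius. There is $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ be dyadic and $\Lambda^{1+\eps}\le N\le\infty$. Let $V$ be a polynomial of degree at most $d$ such that $V\ge0$ and $\cL V\le0$ on $\Omega$, and
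\begin{equation}\label{e:norm}
|V_j(u_1,\dots,u_j)|\le\prod_p\|u_p\|_M\qquad(0\le j\le d).
\end{equation}
Then $\cN_j(\Lambda)\le\Lambda^{(d-j)\sigma_++\eps}$ for all $j$.
\end{theorem}

\subsection{Lower bounds}

Theorem \ref{t:growth} completes the proofs of Theorems \ref{t:galerkin} and \ref{t:pde}. Let $V$ be an auxiliary function with $\sup_{X_0}V=\lambda$. Since $0\le V\le\lambda$ on $X_0$, polarization shows that $V/(C\lambda)$ satisfies \eqref{e:norm} with $M=\max\{s,1\}$, where $C$ depends only on $d$ and $r$.

Fix a nonzero antisymmetric Schwartz matrix field $S$ on $\R^3$ whose Fourier transform is supported in $\frac12\le|\xi|\le1$ and whose divergence is nonzero. Let $w_\Lambda$ be the divergence of the periodization of $\Lambda^{1/2}S(\Lambda x)$. For large $\Lambda$ we have $\|w_\Lambda\|_s\ge c\Lambda^s$, and after multiplying $S$ by a constant we have $\|w_\Lambda\|_0\le r$. Thus $\Lambda^{\sigma_+}w_\Lambda\in\Omega$, and Theorem \ref{t:growth} gives
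\begin{equation}\label{e:lower}
c^2\Lambda^{2\sigma_++2s}\le\Phi(\Lambda^{\sigma_+}w_\Lambda)\le V(\Lambda^{\sigma_+}w_\Lambda)\le C\lambda\,\Lambda^{d\sigma_++\eps}.
\end{equation}
Taking $\Lambda$ comparable to $N^{1/(1+\eps)}$, and using also $\lambda\ge r^2$, proves the lower bound in Theorem \ref{t:galerkin} because $\eps$ is arbitrary.

When $N=\infty$, a multiple of $V$ satisfies \eqref{e:norm} for some $M$ by continuity. Letting $\Lambda\to\infty$ in \eqref{e:lower} shows that $2s\le(d-2)\sigma_+$. This gives both nonexistence statements in Theorem \ref{t:pde}.

\subsection{Two facts about the Euler equations}

Let $\cY$ be the Fr\'echet space of smooth $3\times3$ matrix fields on $\R^3$ all of whose derivatives are integrable. Each $S\in\cY$ defines a velocity $u_S=P\dv S$, where $(\dv S)_i=\partial_lS_{il}$. The kernel of $P\dv$ decays like $|x|^{-4}$, so all derivatives of $u_S$ are integrable and bounded. Every smooth, compactly supported, divergence-free field is $u_S$ for some compactly supported antisymmetric $S$.

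By a polynomial on $\cY$ we mean a continuous polynomial that depends on $S$ only through $u_S$. Its derivative along the Euler equations is the polynomial
\[
\partial W(S)=-DW(S)[u_S\otimes u_S],
\]
and $W$ is an \emph{integral} if $\partial W=0$. Examples are the energy, helicity and angular momentum,
\[
E=\int|u_S|^2,\qquad H=\int u_S\cdot\curl u_S,\qquad L_a=\epsilon_{ail}\int S_{il}.
\]
If $u_S$ has compact support, then $L=\int x\times u_S$.

\begin{proposition}\label{p:integrals}
Every integral on $\cY$ is a polynomial in $E$, $H$ and $L$.
\end{proposition}

Let $\cG$ be the set of smooth, compactly supported, divergence-free fields $g$ on $\R^3$ such that $\dv(g\otimes g)=-\nabla p$ with $p$ compactly supported. These are steady Euler flows, so $\partial W$ vanishes on $\cG$ for every polynomial $W$.

\begin{lemma}\label{l:steady}
(i) No nonzero polynomial on $\R^5$ vanishes at $(E,H,L)(g)$ for all $g\in\cG$. (ii) For each $\alpha>0$ there is $g_*\in\cG$ with $\langle\curl g_*,A^\alpha g_*\rangle\ne0$.
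\end{lemma}

Lemma \ref{l:steady} is proved in appendix \ref{a:steady}, and Proposition \ref{p:integrals} in appendices \ref{a:rational} and \ref{a:integrals}.

\subsection{Proof of Theorem \ref{t:growth}}

Suppose the theorem fails. Then there is a sequence of dyadic numbers $R\to\infty$, with corresponding cutoffs $N\ge R^{1+\eps}$ and polynomials $V$, such that $\cN_{j_0}(R)>R^{(d-j_0)\sigma_++\eps}$ for a fixed $j_0$. We pass to subsequences without comment. By \eqref{e:norm} and Bernstein's inequality,
\begin{equation}\label{e:apriori}
\cN_j(\Lambda)\le C\Lambda^{dM}\qquad\text{for all $j$ and $\Lambda$.}
\end{equation}

\paragraph{Step 1: a scale and an amplitude.}
Put $\eta=\eps/4$ and $t_0=\eta/(dM)$. Choose $b>dM$ so large that $t_1=b/(b-dM)$ satisfies $t_1<1+\eps$ and $\sigma_+(t_1-1)<\eta/d$. By \eqref{e:apriori}, for each $j$ the ratio
\[
\frac{\cN_j(\Lambda)}{\Lambda^\eta\max\{1,\Lambda/R\}^b}
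\]
attains its maximum over dyadic $\Lambda\ge1$. Write this maximum as $R^{\Gamma_j+o(1)}$, with $\Gamma_j\in[-\infty,\infty)$.

There is a nonempty open interval of exponents $a$ such that $|a-\sigma_+|<\eta/d$, such that $a>\sigma t$ for all $t\in[t_0,t_1]$, and such that $a<0$ if $\sigma<0$. Choose $a$ in this interval so that $ja+\Gamma_j$ is maximized by a single $j$. From now on $j$ is this degree, $\Lambda=R^{t+o(1)}$ is the maximizing scale for it, and $Z=R^{ja}\cN_j(\Lambda)$. Our assumption and \eqref{e:apriori} give
\[
d\sigma_++2\eta\le j_0a+\Gamma_{j_0}\le ja+\Gamma_j\le d\sigma_++\eta+dMt-b(t-1)_+ .
\]
It follows that $j\ge1$, that $Z\to\infty$, and that $t_0\le t\le t_1$. In particular $\Lambda\to\infty$, the ratio $N/\Lambda$ is at least a positive power of $R$, and the Reynolds number is large:
\begin{equation}\label{e:Re}
R^a\Lambda^{5/2}/\Lambda^{2\alpha}\to\infty .
\end{equation}
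Maximality gives, for dyadic $K$,
\begin{align}
R^{ia}\cN_i(K\Lambda)&\le\delta_iK^{b+\eta}Z&&(K\ge1,\ 0\le i\le d),\label{e:up}\\
\cN_j(K\Lambda)&\le K^\eta\cN_j(\Lambda)&&(\Lambda^{-1}\le K\le1),\label{e:down}
\end{align}
where $\delta_j=1$ and $\delta_i\to0$ for $i\ne j$.

\paragraph{Step 2: a nonzero limit.}
Define $\widetilde V(S)=Z^{-1}V(R^aP_N\dv S)$ and
\[
|S|_\ell=\Lambda^{5/2}\sum_{|\beta|\le\ell}\Lambda^{-|\beta|}\|\partial^\beta S\|_{L^1(\mathbb T^3)},
\]
where $\ell$ is a fixed integer larger than $b+\eta+5d/2$. Decompose each argument into pieces with wavenumbers at most $K\Lambda$ and with $|\cdot|_0$ norm at most $CK^{-\ell}|S|_\ell$. Then \eqref{e:up} shows that the degree-$i$ form of $\widetilde V$ has norm at most $C\delta_i$ with respect to $|\cdot|_\ell$.

Let $\phi$ be a real Schwartz function whose Fourier multiplier equals one on the unit ball, and let $\phi_\Lambda$ be the periodization of $\Lambda^3\phi(\Lambda x)$. Each $S$ in the definition of $\cN_j(\Lambda)$ equals $S*\phi_\Lambda$. Hence there are points $y_p\in\mathbb T^3$ and elementary matrices $e_p$ such that
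\begin{equation}\label{e:atoms}
\big|\widetilde V_j\big(\Lambda^{-5/2}\phi_\Lambda(\cdot-y_1)e_1,\dots,\Lambda^{-5/2}\phi_\Lambda(\cdot-y_j)e_j\big)\big|\ge c>0 .
\end{equation}
Group the $y_p$ into clusters with centres $z_1,\dots,z_m$, so that $\Lambda(y_p-z_c)$ converges when $y_p$ is in cluster $c$, while $\Lambda\operatorname{dist}(z_c,z_{c'})\to\infty$ for $c\ne c'$. For $\bS=(S_1,\dots,S_m)\in\cY^m$, set
\[
(T\bS)(x)=\Lambda^{1/2}\sum_{c=1}^m\sum_{l\in\mathbb Z^3}S_c\big(\Lambda(x-z_c+2\pi l)\big).
\]
Then $|T\bS|_\ell\le\sum_c\|S_c\|_{W^{\ell,1}}$. Since $\cY$ is separable, the multilinear forms of $\widetilde V\circ T$ converge pointwise along a subsequence. The limit $W$ is a continuous homogeneous polynomial of degree $j$ on $\cY^m$, and it is nonzero by \eqref{e:atoms}.

The field $U=P\dv T\bS$ is the periodized sum of the fields $\Lambda^{3/2}u_c(\Lambda(x-z_c))$, where $u_c=u_{S_c}$. So $W$ depends only on the velocities $u_c$. The norm $\|U\|_0$ is bounded, and $a<0$ in the local case, so $R^aP_NU\in\Omega$ for large $R$. Therefore $W\ge0$, and $j$ is even.

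\paragraph{Step 3: the limit is conserved.}
Because $N/\Lambda$ is at least a positive power of $R$, the difference $U-P_NU$ is $O(R^{-\infty})$ in every Sobolev norm. Using \eqref{e:norm},
\begin{equation}\label{e:LV}
0\ge Z^{-1}\cL V(R^aP_NU)=-D\widetilde V(T\bS)\big[R^aU\otimes U+\Lambda^{2\alpha}T(A^\alpha\bS)\big]+O(R^{-\infty}).
\end{equation}
Distinct terms in the periodized sum separate on the scale $1/\Lambda$, so
\[
\big|\Lambda^{-5/2}U\otimes U-T(u_1\otimes u_1,\dots,u_m\otimes u_m)\big|_\ell\to0 .
\]
Indeed, the difference eventually vanishes for compactly supported $u_c$, and the general case follows by approximation in $W^{\ell+3,1}$.

Divide \eqref{e:LV} by $R^a\Lambda^{5/2}$ and use \eqref{e:Re}. This gives $\sum_c\partial_cW\le0$, where $\partial_c$ is the Euler derivative in the variable $S_c$. The left side has odd degree, so
\begin{equation}\label{e:joint}
\textstyle\sum_c\partial_cW=0 .
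\end{equation}
If instead every $u_c$ is in $\cG$, then $P\dv(U\otimes U)=0$ exactly for large $R$. Dividing \eqref{e:LV} by $\Lambda^{2\alpha}$ then gives
\begin{equation}\label{e:visc}
DW(\bS)[A^\alpha\bS]\ge0\qquad\text{whenever }u_1,\dots,u_m\in\cG .
\end{equation}

The operators $\partial_c$ commute, and each raises the degree in its own variable by one. By \eqref{e:joint}, $\partial_1^nW=(-\partial_2-\dots-\partial_m)^nW$. The left side has degree at least $n$ in $S_1$ and the right side has degree at most $j$, so $\partial_1^nW=0$ for $n>j$.

Now suppose that $\partial_1^nW=0$ with $n\ge2$, and fix the other variables. Then $\partial_1^{n-1}W$ is an integral that vanishes on $\cG$, so it is zero by Proposition \ref{p:integrals} and Lemma \ref{l:steady}(i). Descending in $n$ gives $\partial_1W=0$, and likewise $\partial_cW=0$ for all $c$. By Proposition \ref{p:integrals}, $W=\mathcal P(E_1,H_1,L_1,\dots,E_m,H_m,L_m)$ for some polynomial $\mathcal P$.

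\paragraph{Step 4: helicity does not appear.}
Since $\int A^\alpha S=0$, inequality \eqref{e:visc} reads
\begin{equation}\label{e:visc2}
\sum_c\frac{\partial\mathcal P}{\partial E_c}\langle g_c,A^\alpha g_c\rangle+\frac{\partial\mathcal P}{\partial H_c}\langle\curl g_c,A^\alpha g_c\rangle\ge0\qquad(g_1,\dots,g_m\in\cG).
\end{equation}
Fix the $g_c$ and a point $x_0$ outside the support of $g_1$. Choose $0<\gamma<\min\{1,2\alpha\}$, and add to $g_1$ the steady flow
\[
g_\delta(x)=\delta^{\alpha-1-\gamma/2}g_*\big((x-x_0)/\delta\big).
\]
As $\delta\to0$, the energy, helicity, angular momentum and $L^1$ norm of $g_\delta$ tend to zero. So does $\langle g_\delta,A^\alpha g_\delta\rangle$, which is of order $\delta^{1-\gamma}$. However,
\[
\langle\curl g_\delta,A^\alpha g_\delta\rangle=\delta^{-\gamma}\langle\curl g_*,A^\alpha g_*\rangle
\]
diverges by Lemma \ref{l:steady}(ii), and reflecting $g_*$ reverses its sign. Thus \eqref{e:visc2} forces $\partial\mathcal P/\partial H_1=0$ at $(g_1,\dots,g_m)$. By Lemma \ref{l:steady}(i), $\mathcal P$ is independent of $H_1$, and likewise of every $H_c$.

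\paragraph{Step 5: contradiction.}
Let $\bS$ have compactly supported Fourier transform, and put $\bS^K(x)=K^{1/2}\bS(Kx)$. Inequality \eqref{e:down} gives $|W(\bS^K)|\le CK^\eta$ for all small dyadic $K$. This dilation preserves each $E_c$ and multiplies each $L_c$ by $K^{-5/2}$, so $W(\bS^K)$ is a polynomial in $K^{-5/2}$. It tends to zero as $K\to0$, and therefore vanishes identically. Such $\bS$ are dense in $\cY^m$, so $W=0$. This contradicts Step 2 and proves the theorem.\qed

\section{Extensions}\label{s:ext}

Theorem \ref{t:growth} does not involve the observable, so it has further consequences. We keep the same $X_0$ throughout.

First, Theorems \ref{t:galerkin} and \ref{t:pde} hold for $\Phi=\|u\|_{L^p}^2$ with $2<p<\infty$ and $s=\frac32-\frac3p$. The upper bounds follow from Sobolev's inequality. The lower bounds follow from \eqref{e:lower} because $\|w_\Lambda\|_{L^p}\ge c\Lambda^s$.

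Second, when $N=\infty$ and $\alpha\le5/4$, monotone polynomials have no coercivity at all in these norms. Let $V$ be any polynomial that is bounded below and satisfies $\cL V\le0$ on $\cH_\infty$. Theorem \ref{t:growth} shows that $V(\Lambda^{-s/2}w_\Lambda)\to V(0)$, while $\|\Lambda^{-s/2}w_\Lambda\|_s\to\infty$. So the sublevel set $\{V\le V(0)+1\}$ is unbounded in $H^s$ for every $s>0$.

Third, bounds on $\int_0^\infty\|u\|_{s+\alpha}^2\,dt$ follow from the conditions $V\ge0$ and $\cL V+\|u\|_{s+\alpha}^2\le0$, as in section 5 of \cite{FG}. The optimal bound again obeys Theorem \ref{t:galerkin}. The functions $N^{2s}\|u\|_0^2$ and \eqref{e:V} give the upper estimate. For the lower one, take a nonzero $g\in\cG$ of small energy, and let $g_\Lambda$ be the periodization of $\Lambda^{3/2}g(\Lambda x)$. Put $u=\Lambda^{\sigma_+}P_Ng_\Lambda$ with $N\approx\Lambda^{1+3\eps}$. Both $B(u)$ and the part of $u$ above wavenumber $\Lambda^{1+\eps}$ are $O(\Lambda^{-\infty})$. Theorem \ref{t:growth} at the latter scale gives
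\[
c\Lambda^{2\sigma_++2s+2\alpha}\le-\cL V(u)\le C\lambda\,\Lambda^{2\alpha+d\sigma_++C\eps},
\]
which is the required estimate.

\section{Conclusions}\label{s:concl}

We have determined how the optimal polynomial bounds on Sobolev norms of three-dimensional flows scale with the resolution. Up to factors of $N^{o(1)}$, optimizing over all global polynomials of degree $d$ achieves exactly what is achieved by the energy alone or by the two-term function \eqref{e:V}. At or below the Lions exponent, raising the degree does not change the exponent of $N$. Above it, each increase of the degree by two gains a factor of $N^{4\alpha-5}$, until the bound becomes uniform in $N$.

The lower bounds rest on compactness, so their constants are not effective. We do not know whether the loss of $N^\eps$ can be removed, or how fast the degree must grow with $N$ to give a uniform bound for small data. Our results also leave open auxiliary functions that depend on time or are not polynomial, as well as domains $\Omega$ smaller than an energy ball. Such changes can matter. At $\alpha=5/4$ the function $\Phi\exp(C\|u\|_0^2)$ is a global auxiliary function although no polynomial is, and for $\alpha=1$ enstrophy is itself an auxiliary function on a small enstrophy ball. Any computational approach that aims at resolution-independent bounds with ordinary viscosity must use at least one of these freedoms, or let the degree grow.

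\appendix

\section{Proof of Lemma \ref{l:steady}}\label{a:steady}

Gavrilov \cite[sections 2 and 3]{Gav} constructs an axisymmetric steady Euler flow $(U,p)$ in a punctured neighbourhood of the unit circle, with $U\cdot\nabla p=0$. For every smooth $\chi$ supported in a compact interval of small positive values, $\chi(p)U$ belongs to $\cG$. Let $r$ denote the distance to the circle, and let $e_\vartheta$ and $e_\varphi$ be the poloidal and toroidal unit vectors. Formula (6) and Remark 4 of \cite{Gav} give
\[
p=\tfrac12r^2+O(r^3),\qquad U=r\big(e_\vartheta+e_\varphi/\sqrt2\big)+O(r^2),
\]
and these expansions may be differentiated. With $\nu=\nabla p/|\nabla p|$, it follows that
\begin{equation}\label{e:gav}
U\cdot\curl U=\pm r/\sqrt2+O(r^2),\qquad U\times\partial_\nu U=O(r^2).
\end{equation}

For a nonzero $\chi\ge0$ supported close to zero, $g=\chi(p)U$ has $H=\int\chi^2U\cdot\curl U\ne0$ and $L\ne0$. The values of $(E,H,L)$ on $\pm g$ and on their rotations and reflections therefore span $\R^5$. These values are unchanged by translations, and they add for flows with disjoint supports. So the set of values on $\cG$ contains all nonnegative integer combinations of a basis of $\R^5$. This proves (i).

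For (ii), take $g_*=v\cos(np)$ with $v=\chi(p)U$ and $n$ large. On the support of $v$, the standard expansion of a pseudodifferential operator applied to an oscillating function gives
\[
A^\alpha(ve^{inp})=e^{inp}(n|\nabla p|)^{2\alpha}\Big[v-\frac{i}{n|\nabla p|}\big(2\alpha\,\partial_\nu v+\kappa v\big)+O(n^{-2})\Big],
\]
where $\kappa$ is a scalar function. Also $\curl(ve^{inp})=e^{inp}(in\nabla p\times v+\curl v)$. Hence
\[
\langle\curl g_*,A^\alpha g_*\rangle=\frac{n^{2\alpha}}2\int|\nabla p|^{2\alpha}\chi^2\big[U\cdot\curl U-2\alpha\,\nu\cdot(U\times\partial_\nu U)\big]+o(n^{2\alpha}).
\]
The integral is nonzero by \eqref{e:gav} when $\chi$ is supported close to zero.\qed

\section{Integrals with rational kernels}\label{a:rational}

This appendix treats an algebraic version of Proposition \ref{p:integrals}. Dot products of complex vectors are bilinear, and \emph{generic} means outside a proper algebraic subset. A \emph{mode} is a pair $u=(k,a)$ of vectors in $\C^3$ with $k\cdot a=0$, representing $ae^{ik\cdot x}$. Two modes merge according to
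\[
u*u'=\big(k+k',\ (a\cdot k')a'+(a'\cdot k)a\big).
\]
For $q\in\C^3$ and $n\ge1$ with $(n,q)\ne(1,0)$, let $\cC_n(q)$ be the space of rational maps $F$ from $\{k_1+\dots+k_n=q\}$ to $(\C^3)^{\otimes n}$ that are symmetric under permutations and \emph{transversal}. The latter means that contracting slot $p$ with $k_p$ gives zero. We write $F(u_1,\dots,u_n)$ for the contraction with $a_1,\dots,a_n$. For $n\ge2$, such an $F$ is determined by its values on modes, while $\cC_1(q)=q^\perp$. Define $\partial:\cC_n(q)\to\cC_{n+1}(q)$ on modes by
\[
\partial F(u_0,\dots,u_n)=\sum_{p<p'}F(u_p*u_{p'},\text{ the other modes}).
\]

\begin{lemma}\label{l:rational}
The map $\partial$ is injective on $\cC_n(q)$ unless $(n,q)=(2,0)$. In that case its kernel is spanned by $a_1\cdot a_2$ and $\det(k_1,a_1,a_2)$, which are the kernels of energy and helicity.
\end{lemma}

The proof is by induction on $n$ and uses two limits. First, suppose that $n\ge2$, $F\ne0$ and $\partial F=0$. The leading term of $F$ as all wavevectors are scaled to infinity is then a nonzero element of the kernel of $\partial$ in $\cC_n(0)$.

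Second, let $u_0=(\delta\xi,c)$, where $(\xi,c)$ is a generic mode and $\delta\to0$. For nonzero $F\in\cC_n(q)$ with $n\ge2$ and $(n,q)\ne(2,0)$, there is a Laurent expansion $F(u_0,\cdot)=\delta^e(F'+O(\delta))$ with $0\ne F'\in\cC_{n-1}(q)$. Separating the terms in which $u_0$ is merged gives
\begin{equation}\label{e:soft}
\partial F(u_0,\cdot)=\delta^e\big(\partial F'+O(\delta)\big)+(c\cdot q)F+O(\delta).
\end{equation}

\subsection{Degrees one and two}

For $z\in\cC_1(q)$,
\begin{equation}\label{e:dz}
\partial z(u_1,u_2)=(a_1\cdot q)(a_2\cdot z)+(a_2\cdot q)(a_1\cdot z).
\end{equation}
If this vanishes, taking $a_1=k_1\times q$ shows that $z$ is parallel to $q$, and then \eqref{e:dz} gives $z=0$.

Next let $F\in\cC_2(0)$ with $\partial F=0$. Write
\[
F\big((k,a),(-k,a')\big)=s_k(a,a')+\beta(k)\det(k,a,a'),
\]
where $s_k$ is a symmetric form on $k^\perp$, and $s_k$ and $\beta$ are even in $k$. Take a generic real triad $k_0+k_1+k_2=0$ with unit normal $\nu$. Put
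\[
t_p=\nu\times k_p,\qquad x_p=k_p^2,\qquad\beta_p=\beta(k_p),\qquad\zeta_p=s_{k_p}(\nu,t_p)/x_p .
\]
With amplitudes $(\nu,t_1,t_2)$, the equation $\partial F=0$ becomes
\[
(x_1-x_2)(\zeta_0-\beta_0)+x_1(\zeta_1+\beta_1)-x_2(\zeta_2+\beta_2)=0 .
\]
Reversing all three wavevectors changes the sign of each $\zeta_p$, so the terms in $\beta$ and in $\zeta$ vanish separately. Eliminating $\beta_2$ and $\zeta_2$ with a cyclic permutation of the equation gives
\[
(k_0\cdot k_1)(\beta_1-\beta_0)=0,\qquad x_2(\zeta_0-\zeta_1)=(x_1-x_0)(\zeta_0+\zeta_1).
\]
Thus $\beta$ is constant. The second relation and its version with $k_1$ replaced by $-k_1$ form a linear system for $\zeta_0\pm\zeta_1$ with determinant $4|k_0\times k_1|^2$, so $\zeta_0=0$. As $\nu$ is arbitrary, $s_k$ is a scalar multiple of the dot product. The amplitudes $(t_0,\nu,\nu)$ give $s_{k_1}(\nu,\nu)=s_{k_2}(\nu,\nu)$, so the scalar is constant.

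Finally, let $0\ne F\in\cC_2(q)$ with $q\ne0$ and $\partial F=0$. By \eqref{e:soft} and the case $n=1$, we have $e=0$ and $F=\partial z$ for some $z\ne0$. The leading term of \eqref{e:dz} at infinity is given by the nonzero symmetric matrix $q\otimes z+z\otimes q$. By the case $q=0$ this matrix is a multiple of the identity, which is impossible because its rank is at most two.

\subsection{Higher degrees}

Let $n\ge3$ and $\partial F=0$. By the first limit we may assume that $q=0$. We show that $F=0$.

\paragraph{Step 1: poles in one wavevector.}
Let $g$ be an irreducible polynomial on $\C^3$. We claim that $F(u_0,\cdot)$, with $u_0$ a mode, has no pole along $g(k_0)=0$. The terms of $\partial F$ in which $u_0$ is merged are regular at generic points of this hypersurface. So the leading polar coefficient at a generic zero $k$ of $g$ would be a nonzero element of the kernel of $\partial$ in $\cC_{n-1}(-k)$, contrary to the induction hypothesis.

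In particular, near a generic null vector $k$, meaning $k^2=0$, the first slot of $F$ has the form
\begin{equation}\label{e:proj}
F=\widetilde F-k_0\,(k_0\cdot\widetilde F)/k_0^2\qquad\text{with $\widetilde F$ regular.}
\end{equation}
The pair $h=(k,k)$ is a mode, representing a harmonic gradient, and $F(h,\cdot)=k\cdot\widetilde F\in\cC_{n-1}(-k)$ is well defined.

\paragraph{Step 2: the value on harmonic modes.}
For null $q\ne0$, write $\ell_q$ for the vector $q$ regarded as an element of $\cC_1(q)$. We claim that
\begin{equation}\label{e:tau}
F(h,\cdot)=\tau(k)\,\partial^{n-2}\ell_{-k}
\end{equation}
for a scalar $\tau(k)$. Let $\mu\ge1$ be the least integer that bounds the order of the poles of $F$ along all the quadrics $(k_1+\dots+k_i)^2=0$ with $1\le i\le n-1$. For generic null $k$, let $G_i$ be the restriction of $[(k_1+\dots+k_i)^2]^\mu F$ to $k_1+\dots+k_i=k$. It lies in $\cC_i(k)$ in the first group of variables and in $\cC_{n-i}(-k)$ in the second.

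By \eqref{e:proj}, $G_1=\ell_k\otimes A_1$, where $A_1=-F(h,\cdot)$ if $\mu=1$ and $A_1=0$ otherwise. Similarly, $G_{n-1}$ has the factor $\ell_{-k}$ in its last slot. Now take the polar coefficient of $\partial F=0$ with the modes split into groups of sizes $i+1$ and $n-i$. Terms that merge across the groups are regular, so
\[
\partial_{\rm I}G_i+\partial_{\rm II}G_{i+1}=0\qquad(1\le i\le n-2),
\]
where the subscript indicates the group on which $\partial$ acts.

Suppose that $G_i=\partial^{i-1}\ell_k\otimes A_i$. By the induction hypothesis, $\partial^i\ell_k\ne0$ and $\partial_{\rm II}$ is injective. Evaluating the first group at a generic point then shows that $G_{i+1}=\partial^i\ell_k\otimes A_{i+1}$ with $\partial A_{i+1}=-A_i$. At the last step $A_{n-1}$ is a multiple of $\ell_{-k}$, so $A_1$ is a multiple of $\partial^{n-2}\ell_{-k}$. If $\mu>1$, then $A_1=0$ and all $G_i$ vanish, contrary to the choice of $\mu$. Thus $\mu=1$, which proves \eqref{e:tau}.

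For a mode $y=(s,b)$, let
\[
\cD_y(k',a)=\big(k'+s,\ (b\cdot k')a+(a\cdot b)s\big).
\]
This is the Lie derivative of a one-form along $y$, and it maps gradients to gradients. Let $\cD_yF$ be the sum over slots of $F$ with $\cD_y$ applied in that slot. Since $h*u=\cD_hu$, the equation $\partial F(h,\cdot)=0$ and \eqref{e:tau} give
\begin{equation}\label{e:Dh}
\cD_hF=-\tau(k)\,\partial^{n-1}\ell_{-k}.
\end{equation}

\paragraph{Step 3: $\tau$ vanishes.}
Suppose first that $n\ge4$, and evaluate \eqref{e:Dh} with one mode equal to $u_0=(\delta\xi,c)$. By \eqref{e:soft} and the induction hypothesis, $F(u_0,\cdot)=O(\delta)$. The only term on the left not covered by this is $F(h*u_0,\cdot)$. Modulo its wavevector $k+\delta\xi$, the amplitude of $h*u_0$ is $\delta[(k\cdot\xi)c-(c\cdot k)\xi]$, whose product with $k+\delta\xi$ is $O(\delta^2)$. So this term is also $O(\delta)$, by \eqref{e:proj}.

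On the right we use the following limit. For null $q$, the transversal vector representing $\partial\ell_q(u_0,\cdot)$ is $2(c\cdot q)$ times the projection of $q$ onto $(q-\delta\xi)^\perp$, and this projection tends to $q/2$. Induction with \eqref{e:soft} then gives
\[
\partial^i\ell_q(u_0,\cdot)\to i\,(c\cdot q)\,\partial^{i-1}\ell_q\qquad(1\le i\le n-1).
\]
Hence $(n-1)\tau(k)(c\cdot k)\,\partial^{n-2}\ell_{-k}=0$, and so $\tau=0$.

Now let $n=3$. Suppose that $F$, evaluated on modes, has an irreducible polar hypersurface. By Step 1 it is not defined by a polynomial in a single wavevector. Its pullback is polar for the term $F(u_0*u_1,u_2,u_3)$ of $\partial F$, by the case $n=1$, so it must be polar for another term as well. The pullback is then invariant under transfers of wavevector between modes $0$ and $1$, and also between another pair. It is therefore defined by a polynomial in just one of $k_0+k_1$, $k_2$ and $k_3$, a contradiction.

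So $F$ is regular on all triples of modes with nonzero wavevectors. Take generic harmonic modes $h,h'$ and $u=(-k-k',a)$. Computing $F(h,h',u)$ in two ways from \eqref{e:tau} and \eqref{e:dz} gives
\[
2\tau(k)(k\cdot k')(a\cdot k)=2\tau(k')(k\cdot k')(a\cdot k').
\]
Since $a\cdot k'=-a\cdot k$, we obtain $\tau(k)=-\tau(k')$. Applying this to three generic null vectors gives $\tau=0$.

\paragraph{Step 4: $F$ is a polynomial.}
We now have $\cD_hF=0$ for generic harmonic modes. The commutator of $\cD_h$ and $\cD_{h'}$ is, up to sign, $\cD_y$ with $y=(k+k',(k\cdot k')(k'-k))$. For generic $s=k+k'$, the vector $k'-k$ ranges over $\{w\in s^\perp:w^2=-s^2\}$, which spans $s^\perp$. Thus $\cD_yF=0$ for all modes $y=(s,b)$, as a rational identity.

Suppose that $F$ has an irreducible polar hypersurface $\Pi$, with leading coefficient $G\ne0$. Let $I$ consist of the index $1$ and all $p$ such that $\Pi$ is invariant under transfers of wavevector between slots $1$ and $p$. Not every index is in $I$, because $\Pi$ is not the whole space.

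Consider $\cD_yF=0$ along the hypersurface where $(k_1+s,k_2,\dots,k_n)\in\Pi$. For $p\notin I$, transfers between $1$ and $p$ sweep $\Pi$ over a dense set, so the $p$th term is regular at generic points. The polar coefficient therefore involves only $p\in I$. Letting $s\to0$ in it gives $\big(b\cdot\sum_{p\in I}k_p\big)G=0$ for every $b$. So $\sum_{p\in I}k_p=0$ on $\Pi$, which is impossible for a hypersurface. Hence $F$ has no poles and is a polynomial.

\paragraph{Step 5: $F$ vanishes.}
Leaving its first slot free, we may regard $F$ as the symbol of a constant-coefficient differential operator $Z$ that takes a one-form $\vartheta$ to a vector field and is homogeneous of degree $n-1$ in $\vartheta$. By transversality, $Z(\vartheta)$ depends only on $d\vartheta$. The identity $\cD_yF=0$ says that
\[
DZ(\vartheta)[\operatorname{Lie}_X\vartheta]=[X,Z(\vartheta)]
\]
for exponential $\vartheta$ and exponential divergence-free $X$. This is a polynomial identity in their jets, so it holds locally for all smooth $\vartheta$ and divergence-free $X$.

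Near a point where $d\vartheta\ne0$, choose volume-preserving coordinates in which $d\vartheta=dx_1\wedge dx_2$. Taking $X=\partial_{x_i}$ shows that $Z(\vartheta)$ has constant components. Taking $X=x_1\partial_{x_1}-x_3\partial_{x_3}$ gives $[X,Z]=(n-1)Z$. On constant fields, $[X,\cdot]$ has only the eigenvalues $0$ and $\pm1$. Since $n\ge3$, we conclude that $Z=0$, and so $F=0$.\qed

\section{Proof of Proposition \ref{p:integrals}}\label{a:integrals}

The homogeneous parts of an integral are integrals, so we argue by induction on the degree $j\ge1$ of a homogeneous integral $W$. We write $W$ also for its symmetric multilinear form. Its kernel $\cK$ is a tempered distribution on $(\R^3)^j$ with one matrix slot for each point. Continuity on $\cY$ implies that $\cK$ is \emph{bounded}, in the sense that its convolution with any test function is a bounded function.

The ring $\mathcal R=\C[k_1,\dots,k_j]$ acts on distributions by constant-coefficient differential operators, which multiply the Fourier transform. Suppose that $\cK\ne0$. Let $\Sigma\subset\C^{3j}$ be the Zariski closure of the support of $\widehat\cK$, and let $D=\dim\Sigma$. The real points of each component of $\Sigma$ are Zariski dense in it. Since $\widehat\cK$ has finite order, a power of the ideal of $\Sigma$ annihilates $\cK$.

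The form $W$ vanishes when one argument is a scalar matrix field or is divergence-free. In each slot $p$, therefore,
\begin{equation}\label{e:gauge}
\cK_{ii}=0,\qquad k_{p,l'}\cK_{il}=k_{p,l}\cK_{il'} .
\end{equation}
For compactly supported antisymmetric $S_0,\dots,S_j$ and $u_p=\dv S_p$, polarizing $\partial W=0$ gives
\begin{equation}\label{e:polar}
\sum_{p<p'}W\big(u_p\otimes u_{p'}+u_{p'}\otimes u_p,\text{ the other }S\big)=0 .
\end{equation}
As a distribution in $j+1$ points, each term is obtained by placing $\cK$ on the diagonal $x_p=x_{p'}$ and applying a constant-coefficient differential operator.

\subsection{Zero wavevectors}\label{a:zero}

We first show that if a component $\Pi$ of $\Sigma$ lies in $\{k_1=0\}$, then the part of $\cK$ that is symmetric in slot $1$ is annihilated by a polynomial that does not vanish identically on $\Pi$.

Let $Q$ be a symmetric matrix and $S_\rho=\rho^{-3}\chi(x/\rho)Q$, where $\chi$ is a test function with unit integral. Along a sequence $\rho\to\infty$, the forms $W(S_\rho,\cdot)$ converge pointwise to a continuous form $W_Q$ of degree $j-1$. Since $u_{S_\rho}\to0$ uniformly with all derivatives, differentiating $\partial W=0$ in the direction $S_\rho$ shows that $W_Q$ is an integral. By induction it is a polynomial in $E$, $H$ and $L$.

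Let $g=u_S\in\cG$, and let $v$ be smooth, compactly supported and divergence-free, with support disjoint from that of $g$. The part of $\partial W(g+v)=0$ that is quadratic in $v$ reads $W(v\otimes v,S,\dots,S)=0$. Average this over the translates of $v$ that avoid the support of $g$, with weight $\rho^{-3}\chi(\cdot/\rho)$. The average of $v\otimes v$ differs by $o(1)$ in $\cY$ from $S_\rho$ with $Q=\int v\otimes v$. So $W_Q$ vanishes on $\cG$ for such $Q$, and these span the symmetric matrices. By Lemma \ref{l:steady}(i), $W_Q=0$ for all symmetric $Q$.

Now choose $f\in\mathcal R$ that vanishes to high order on the other components of $\Sigma$ but not identically on $\Pi$. The Fourier transform of $f\cK$ is supported in $\{k_1=0\}$. So $f\cK$ is polynomial in $x_1$, and by boundedness it is independent of $x_1$. It can therefore be evaluated using $S_\rho$ in slot $1$. Letting $\rho\to\infty$ shows that its symmetric part is zero, as claimed.

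\subsection{Reduction to rational kernels}

Call a distribution on an open set \emph{negligible} if it is annihilated by an ideal of $\mathcal R$ whose zero set has dimension less than $D$. Let $O_m\subset(\R^3)^j$ be the open set of configurations with at least $m$ distinct points. The kernel $\cK$ is not negligible on $O_1$, by the definition of $D$, and $O_{j+1}$ is empty. Let $m$ be the largest integer such that $\cK$ is not negligible on $O_m$. Let $\mathfrak a$ be the annihilator of its restriction to $O_{m+1}$.

For $f\in\mathfrak a$, the restriction of $f\cK$ to $O_m$ is supported on the configurations with exactly $m$ distinct points. These form disjoint submanifolds. Each is described by an ordered partition $\pi$ of $\{1,\dots,j\}$ into $m$ blocks, and is a copy of the space $\mathrm{Conf}_m$ of $m$ distinct points of $\R^3$.

Near such a submanifold, $f\cK$ is a finite sum of transversal derivatives of distributions on $\mathrm{Conf}_m$, which we call its coefficients \cite[Theorem 2.3.5]{Hor}. Equivalently, it is an element
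\[
(f\cK)_\pi\in\mathcal R\otimes_{\C[q]}\cD'(\mathrm{Conf}_m),
\]
where $q=(q_1,\dots,q_m)$ and $q_c$ is identified with the sum of the $k_p$ over block $c$. Let $\mathcal M$ be the $\C[q]$-module generated by all coefficients of all entries of all $(f\cK)_\pi$. It is finitely generated because $\mathfrak a$ is.

The support of the module $\mathcal M$ has dimension at least $D-3(j-m)$. Otherwise, the product of $\mathfrak a$ with the ideals generated by the annihilator of $\mathcal M$, one for each $\pi$, would show that $\cK$ is negligible on $O_m$. Let $Y\subset\C^{3m}$ be a component of this support of maximal dimension. By Nakayama's lemma there is a nonzero $\C[q]$-linear map $\varphi:\mathcal M\to\C(Y)$.

Let $Y_\pi\subset\C^{3j}$ be the set of wavevectors whose block sums lie in $Y$. It is irreducible and has dimension at least $D$, so there is $f\in\mathfrak a$ that does not vanish identically on any $Y_\pi$. Applying $\varphi$ to the coefficients, define the rational tensor
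\[
K_\pi=\varphi\big((f\cK)_\pi\big)/f\qquad\text{on }Y_\pi .
\]
By linearity it does not depend on $f$, and some $K_\pi$ is nonzero because $\varphi\ne0$. Each $K_\pi$ is symmetric within blocks, and it inherits every linear relation with polynomial coefficients among the entries of $\cK$. In particular, if $K_\pi\ne0$ then $Y_\pi\subset\Sigma$, so $Y_\pi$ is a component of $\Sigma$ of dimension $D$.

Suppose that $K_\pi\ne0$. If $k_p$ is not identically zero on $Y_\pi$, then neither is $k_p^2$, since real points are dense. By \eqref{e:gauge}, slot $p$ of $K_\pi$ is then a transversal vector tensored with $k_p$. If $k_p$ is identically zero, then $p$ is a block by itself, and slot $p$ is antisymmetric by appendix \ref{a:zero}. In both cases slot $p$ is determined by its values on antisymmetric matrices.

Fix a block label $c$. Among the $\pi$ with $K_\pi\ne0$, choose one for which block $c$ has the largest size, say $n$. Add the index $0$ to this block, and restrict \eqref{e:polar} to a neighbourhood of the corresponding submanifold in $j+1$ points. Only pairs $p,p'$ in a common block contribute.

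Multiply the equation by the product of the polynomials $f(k_p+k_{p'},\dots)$ over those pairs, apply $\varphi$, and divide by the same product. Pairs in a block other than $c$ produce kernels whose block $c$ has size $n+1$, and these vanish by maximality. If $q_c$ is not identically zero on $Y$, or if $n\ge2$, what remains says the following: for generic values of the other variables, the transversal tensor in block $c$ lies in the kernel of $\partial$ on $\cC_n(q_c)$. By Lemma \ref{l:rational}, we conclude in all cases that $q_c\equiv0$ on $Y$ and $n\le2$. Since $c$ was arbitrary,
\begin{equation}\label{e:Dm}
Y=\{0\},\qquad D=3(j-m).
\end{equation}
Moreover, each nonzero $K_\pi$ has $j-m$ blocks of size two, on which it is a combination of the kernels of $E$ and $H$. Its other blocks are single antisymmetric slots, which are the kernels of the components of $L$.

\subsection{Conclusion of the proof}

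By \eqref{e:Dm}, the module $\mathcal M$ is supported at $q=0$. Its elements are thus annihilated by all derivatives of some high order, and they are polynomials on the connected set $\mathrm{Conf}_m$. The coefficients are recovered by pairing $f\cK$ with translates of fixed test functions. So they are bounded where the $m$ points are at least a unit distance apart, and hence they are constants. We may therefore take $\mathcal M=\C$ and let $\varphi$ be the identity.

By the symmetry of $\cK$, there is then a polynomial $\mathcal P(E,H,L)$, homogeneous of degree $j$ in $S$, whose kernel $\cK'$ has a Fourier transform consisting of the terms $K_\pi$ carried by the linear spaces $Y_\pi$. For each $\pi$, consider the ideal generated by the ideal of $Y_\pi$ and by the product of the $k_p^2$ over paired indices. Its zero set has dimension less than $D$. Its elements clear the denominators of $K_\pi$, and so they turn the corresponding term of $\cK'$ into a distribution supported on the diagonal defined by $\pi$. The product of $\mathfrak a$ with these ideals therefore annihilates $\cK-\cK'$ on $O_m$.

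The difference $W-\mathcal P$ is again an integral, and its dimension $D'$ is at most $D$. If $D'=D$, then \eqref{e:Dm} applied to $W-\mathcal P$ gives the same value of $m$. Its kernel would then not be negligible on $O_m$, contrary to what was just shown. So $D'<D$, and after finitely many subtractions the kernel vanishes. Test functions are dense in $\cY$, so $W$ is a polynomial in $E$, $H$ and $L$.\qed

\end{document}
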